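\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tc}{\mathit{tc}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\Oh}{\mathcal{O}}

\title{Network Creation with Degree Prices:\\ The Exact Price of Anarchy and Constant Bounds under Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the degree price network creation game of Chauhan et al.~[SAGT'17], an edge costs its buyer the number of other edges at the targeted node. The Price of Anarchy is known to be constant if agents may buy edges to all nodes within distance $k\geq4$. For $k=2$ and $k=3$ the best known bound is $\Oh(\sqrt n)$.

We show that the Price of Anarchy is exactly $3/2$ in the unrestricted game and for every $k\geq4$, and that it is at most $4$ for every $k\geq 2$. For $k=3$, the worst ratio between equilibrium cost and optimal cost still tends to $3/2$ as the number of agents grows. For $k=2$, its limit superior is strictly greater than $3/2$ and at most $5/2$.
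\end{abstract}

\section{Introduction}
Network creation games describe networks which are built by selfish agents without central coordination. In the model of Fabrikant et al.~\cite{Fab03} all edges have one common price. Chauhan, Lenzner, Melnichenko and Molitor~\cite{CLMM17} let the price depend on the popularity of the targeted node instead, and their main theorem states that the resulting game has constant Price of Anarchy.

This leaves two questions. The first is the value of the constant. The second concerns locality: new social ties typically join people who have a common acquaintance, whereas the proof in~\cite{CLMM17} needs edges to nodes at distance $4$. We determine the constant, and we show that edges to neighbors of neighbors already suffice for a constant bound.

\subsection{Model and Notation}
We use the model of~\cite{CLMM17}. The agents form a set $V$ of $n\geq2$ nodes. Agent $u$ picks a strategy $S_u\subseteq V\setminus\{u\}$ and \emph{owns} the undirected edges $\{u,v\}$ with $v\in S_u$. These edges form the network $G=(V,E)$. Let $I_u=\{v: u\in S_v\}$. Since duplicating an edge is useless, strategies of $u$ are taken to be disjoint from $I_u$. We write $d(u,v)$ for the distance in $G$, and $N_j(u)$ and $B_j(u)$ for the sets of nodes at distance at most $j$ and exactly $j$ from $u$. In the \emph{degree price network creation game (degNCG)} agent $u$ pays
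$$cost_u=\sum_{v\in S_u}(\deg(v)-1)+\sum_{w\in V}d(u,w).$$

A connected network is a \emph{Nash equilibrium (NE)} if no agent can strictly lower her cost by changing her strategy. In the \emph{deg$k$NCG}, where $k\geq2$, the new strategy of $u$ must be contained in the set $N_k(u)$ of the current network. The connected equilibria of this game are called \emph{$k$NE}, and we regard the degNCG as the case $k=\infty$. In the add-only game \emph{deg$k$AOG} edges cannot be removed.

The social cost $cost(G)$ is the sum of all agents' costs. Its minimum is $2(n-1)^2$, attained by a star whose center owns all edges~\cite{CLMM17}.\footnote{Non-adjacent nodes have distance at least $2$, so $cost(G)\geq 2n(n-1)-\sum_v|I_v|(3-\deg(v))$. Each term of the sum is at most $2$. It is at most $1$ if $v$ owns an edge, and $0$ if $v$ is the only owner. Hence the sum is at most $2n-2$.}
Let $\rho_k(n)$ be the largest social cost of a $k$NE on $n$ nodes divided by $2(n-1)^2$. The \emph{Price of Anarchy (PoA)} is $\sup_n\rho_k(n)$. Every NE is a $k$NE and every $k$NE is a $2$NE, so $\rho_\infty(n)\leq\rho_k(n)\leq\rho_2(n)$.

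\subsection{Related Work}
The closest work is~\cite{CLMM17}. It shows that a $k$NE of diameter $D$ costs $\Oh(D)$ times the optimum, that $D\leq3$ for $k\geq4$, and that $D\in\Oh(\sqrt n)$ for $k=2$. It also gives an equilibrium of the deg$2$AOG with diameter $5$. We know of no later improvement of these bounds. Local edge purchases were studied before by Cord-Landwehr and Lenzner~\cite{CL15}, and degree prices were later transferred to a tree connection game by Bil\`o et al.~\cite{BFLMM20}. The coverage of $2$-neighborhoods, which is central to our analysis, is the agents' objective in a uniform-price game of de la Haye et al.~\cite{HLSS25}.

For the game of Fabrikant et al., Albers et al.~\cite{Al14} built equilibria from affine planes. Recently Alimi et al.~\cite{ABGL26} showed that the PoA of that game is not constant. They use graphs from finite geometry and control multi-edge deviations by a random-like choice of edge owners. Our lower bound in Theorem~\ref{thm:lower} shares these two ingredients. It starts from the classical $C_4$-free graphs of Erd\H{o}s, R\'enyi and S\'os~\cite{ERS66} and Brown~\cite{Br66}.

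\subsection{Our Contribution}
We prove the following bounds for the edge price $\deg(v)-1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|l}
 & PoA in \cite{CLMM17} & PoA here & Behavior as $n\to\infty$\\\hline
degNCG and $k\geq4$ & $\Oh(1)$ & $=3/2$ & $\rho_k(n)\to 3/2$\\
$k=3$ & $\Oh(\sqrt n)$ & $\leq4$ & $\rho_3(n)\to 3/2$\\
$k=2$ & $\Oh(\sqrt n)$ & $\leq4$ & $\frac32+\frac1{4800}\leq\limsup\rho_2(n)\leq\frac52$
\end{tabular}
\end{center}
Thus $k=3$ is the smallest radius at which locality has asymptotically no effect on the worst equilibrium cost. We also lower the diameter bound for $2$NE networks from $\Oh(\sqrt n)$ to $7$, which is tight for the add-only game.

\section{Truncated Cost}\label{sec:trunc}
Our main tool is that degree prices become simple once all distances are cut off at $3$. Fix an agent $u$ and the strategies of all others. Put $\Gamma(v)=N_1(v)\setminus\{u\}$ and $\Gamma(T)=\bigcup_{v\in T}\Gamma(v)$. For $v\neq u$ the set $\Gamma(v)$ does not depend on $u$'s strategy, and the edge to $v$ has price $|\Gamma(v)|-1$. If $u$ plays $S$, then $\Gamma(S\cup I_u)$ is the set of nodes at distance $1$ or $2$ from her. We call these nodes \emph{covered}.

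We split the cost of $S$ as $\tc(S)+\ex(S)$. The \emph{truncated cost} $\tc(S)$ counts each distance $j$ as $\min\{j,3\}$, and the \emph{excess} $\ex(S)\geq0$ is the remainder. Then
\begin{equation}\label{eq:tc}
\tc(S)=3(n-1)-|S\cup I_u|-|\Gamma(S\cup I_u)|+\sum_{v\in S}(|\Gamma(v)|-1).
\end{equation}
In particular $\tc(\emptyset)\leq3(n-1)$, and adding a new node $v$ to $S$ gives
\begin{equation}\label{eq:inc}
\tc(S\cup\{v\})-\tc(S)=|\Gamma(v)\cap\Gamma(S\cup I_u)|-2.
\end{equation}

We first apply this to single purchases. For $d(u,v)\geq2$ define
$$P(u,v)=B_1(v)\cap N_2(u),\qquad Q(u,v)=\{w: d(u,w)\geq4,\ d(v,w)\leq d(u,w)-2\}.$$

\begin{lemma}\label{lem:single}
In a $k$NE we have $|Q(u,v)|<|P(u,v)|$ whenever $2\leq d(u,v)\leq k$.
\end{lemma}
\begin{proof}
Let $u$ buy the edge to $v$. The covered nodes of $\Gamma(v)$ lie in $P(u,v)\cup\{v\}$, so by~\eqref{eq:inc} the truncated cost grows by at most $|P(u,v)|-1$. The excess drops by at least $|Q(u,v)|$.
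\end{proof}

\begin{lemma}\label{lem:complete}
Let $u$ be an agent in a $k$NE.
\begin{enumerate}
\item[(a)] We have $cost_u\leq3(n-1)+\sum_w\max\{d(u,w)-2,0\}$.
\item[(b)] If $k\geq3$, then $\tc(S_u)\leq\tc(S)$ for every strategy $S\subseteq N_k(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $2\leq r\leq k$ and let $S\subseteq N_r(u)$ be a strategy, where $N_r(u)$ always refers to $G$. As long as the strategy leaves some $v\in N_r(u)$ at distance at least $4$ from $u$, add $v$ to it. No node of $\Gamma(v)$ was covered, so each such step lowers the truncated cost. We end with a permitted strategy $S^*$ such that $\tc(S^*)\leq\tc(S)$ and all of $N_r(u)$ is within distance $3$. Following a shortest path of $G$ onward from its node in $B_r(u)$, we see that every $w$ now has distance at most $3+\max\{d(u,w)-r,0\}$.

Taking $r=2$ and $S=\emptyset$ proves (a). Taking $r=k\geq3$ gives $\ex(S^*)\leq\ex(S_u)$. Since $S^*$ is not an improvement, $\tc(S_u)\leq\tc(S^*)\leq\tc(S)$.
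\end{proof}

Suppose that $u$ owns $\{u,v\}$. A neighbor $x\neq u$ of $v$ is \emph{redundant} for this edge if $u$ reaches $x$ in at most two steps without using the edge. Lemma~\ref{lem:complete}(b) with $S=S_u\setminus\{v\}$, together with~\eqref{eq:inc}, gives the following.

\begin{corollary}\label{cor:red}
In a $k$NE with $k\geq3$, every edge has at most two redundant nodes.
\end{corollary}

\section{Analysis of Equilibria}
We begin with the diameter. Then we treat the PoA for $k\geq4$, for $k=3$ and for $k=2$.

\subsection{Bounding the Diameter}
If $d(u,v)=4$, then $P(u,v)$ is empty. So Lemma~\ref{lem:single} recovers the fact from~\cite{CLMM17} that a $4$NE has diameter at most $3$. For smaller $k$ we combine purchases of several agents.

\begin{theorem}\label{thm:diam}
Equilibria of the deg$k$NCG and of the deg$k$AOG have diameter at most $7$ if $k=2$, and at most $5$ if $k=3$.
\end{theorem}
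\begin{proof}
Let $k=2$ and assume that the diameter is at least $8$. Then there are nodes $a_0,\dots,a_4$ with $d(a_i,a_j)=2|i-j|$. Consider the four separate purchases
$$a_0\to a_1,\qquad a_1\to a_2,\qquad a_3\to a_2,\qquad a_4\to a_3,$$
where each arrow starts at the buyer. Their prices sum to $\deg(a_1)+2\deg(a_2)+\deg(a_3)$. We distribute this sum by charging $1$ to each neighbor of $a_1$, $2$ to each neighbor of $a_2$ and $1$ to each neighbor of $a_3$. No node is adjacent to both $a_1$ and $a_3$.

For a node $x$ put $h_i=d(x,a_i)$ and
$$\delta_1=h_0-h_1,\quad \delta_2=h_1-h_2,\quad\delta_3=h_3-h_2,\quad\delta_4=h_4-h_3.$$
Each $\delta_i$ is at most $2$. If $\delta_i=2$, then the $i$-th buyer saves $1$ on her distance to $x$. Moreover $\sum_i\delta_i=h_0+h_4-2h_2\geq8-2h_2$. We check that the total saving on $x$ is at least its charge.
\begin{itemize}
\item Let $x$ be adjacent to $a_2$. Then $\sum_i\delta_i\geq6$, so at least two of the $\delta_i$ equal $2$. If $x$ is also adjacent to $a_1$ or $a_3$, then $\delta_2$ or $\delta_3$ is $0$, and the other three all equal $2$.
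\item Let $x$ be adjacent to $a_1$ but not to $a_2$. Then $h_2\leq3$ and $\delta_2=1-h_2$. Hence $\delta_1+\delta_3+\delta_4\geq7-h_2\geq4$, and one of these three equals $2$. The case of $a_3$ is symmetric.
\end{itemize}
The node $x=a_2$ has charge $0$ and saving $4$. So the savings strictly exceed the prices and one of the purchases is improving, a contradiction.

Let $k=3$, assume $d(u,w)=6$, and let $c$ be the middle node of a shortest path from $u$ to $w$. Every node of $P(w,c)$ is adjacent to $c$ and has distance at least $4$ from $u$, so $P(w,c)\subseteq Q(u,c)$. Lemma~\ref{lem:single}, whose proof only adds an edge, yields $|P(w,c)|<|P(u,c)|$. Exchanging $u$ and $w$ gives the opposite inequality, a contradiction.
\end{proof}

\begin{corollary}\label{cor:four}
For every $k\geq2$, the Price of Anarchy of the deg$k$NCG is at most $4$.
\end{corollary}
\begin{proof}
Clearly $\rho_k(2)=1$. For $n\geq3$ each agent has at least two other nodes within distance $2$. Lemma~\ref{lem:complete}(a) and Theorem~\ref{thm:diam} give $cost_u\leq3(n-1)+5(n-3)$. Hence $cost(G)\leq n(8n-18)\leq8(n-1)^2$.
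\end{proof}

\begin{remark}
The bound $7$ is tight for the deg$2$AOG.
\end{remark}
\begin{proof}
Take cliques $C_2,\dots,C_5$, each split into $11$ parts. The parts have size $1$ in $C_2,C_5$ and size $7$ in $C_3,C_4$. Join the $j$-th parts of consecutive cliques completely. Add a node $v_1$ adjacent to all of $C_2$ and to a leaf $v_0$, and a node $v_6$ adjacent to all of $C_5$ and to a leaf $v_7$. Then $d(v_0,v_7)=7$.

For $d(u,v)=2$, buying $\{u,v\}$ changes $u$'s cost by exactly $|P(u,v)|-1-|Q(u,v)|$. Prices are additive and savings are subadditive, so it suffices to check $|Q|<|P|$ whenever $Q\neq\emptyset$. Up to symmetry there are four cases. For $u=v_0$ we have $|Q|=10$ and $|P|=11$. For $u=v_1$ we have $|Q|=3$ and $|P|\geq76$. For $u\in C_2$ we have $|Q|\leq12$ and $|P|\geq13$. For $u\in C_3$ we have $|Q|=1$ and $|P|\geq7$.
\end{proof}

\subsection{Price of Anarchy of the degNCG}
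We first prove an upper bound which holds for every number of agents.

\begin{theorem}\label{thm:upper}
For $4\leq k\leq\infty$ and all $n$ we have $\rho_k(n)\leq3/2$.
\end{theorem}
\begin{proof}
Let $G$ be a $k$NE, where we may assume $n\geq3$. Its diameter is at most $3$, so Lemma~\ref{lem:complete}(b) gives $cost_u=\tc(S_u)\leq\tc(S)$ for every strategy $S$. For $T\subseteq V\setminus\{u\}$, the strategy $T\setminus I_u$ makes all of $T$ adjacent to $u$ and covers $\Gamma(T)$. Hence
$$cost_u\leq3(n-1)-|T|-|\Gamma(T)|+\sum_{v\in T}(|\Gamma(v)|-1).$$

Suppose that $|N_1(x)\cap N_1(y)|\leq1$ for two distinct nodes $x,y$. Taking $T=\{x,y\}$ shows that every other agent pays at most $3(n-1)-3$. Taking a singleton $T$ shows that $x$ and $y$ each pay at most $3(n-1)-2$. Summing up gives $cost(G)\leq3(n-1)^2-1$.

Otherwise any two non-adjacent nodes have two common neighbors. Then the diameter is at most $2$, and whenever $u$ owns $\{u,v\}$, all other neighbors of $v$ are redundant. By Corollary~\ref{cor:red} every edge has price at most $2$. Thus $cost(G)\leq2|E|+\big(2n(n-1)-2|E|\big)\leq3(n-1)^2$.
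\end{proof}

For the matching lower bound we construct a sparse network in which the edges owned by an agent's neighbors make every new purchase useless to her.

\begin{theorem}\label{thm:lower}
We have $\rho_\infty(n)\geq\frac32-\Oh(n^{-1/3}\log^{2/3}n)$.
\end{theorem}
\begin{proof}
Let $n$ be large. By the prime number theorem there is a prime $q$ with $\sqrt n\leq q\leq1.1\sqrt n$. On $\mathbb F_q^2$ join $(x,y)$ and $(x',y')$ if $y+y'=xx'$, allowing loops for now. Every node has exactly one neighbor in each column $\{x\}\times\mathbb F_q$. Two distinct nodes have exactly one common neighbor if their columns differ, and none otherwise. Delete all loops, and delete $q^2-n\leq0.18q^2$ nodes taken from at most $q/5$ columns. The resulting graph $H$ has $n$ nodes and no $4$-cycle.

Let $u\neq v$ be non-adjacent in $H$. Before the deletions, each of the $q-1$ neighbors $a$ of $u$ outside the column of $v$ determines a walk $u,a,b,v$. Distinct $a$ give distinct $b$, since $b\neq u$ and hence $u$ and $b$ have at most one common neighbor. We discard the at most $2q/5$ walks which use a deleted node. We also discard the at most four walks in which $a=u$, or $b=v$, or one of $a,b$ is a common neighbor of $u$ and $v$. This leaves at least $q/2$ internally disjoint paths of length $3$ in $H$.

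Keep every edge of $H$ with probability $p=(100\ln n/q)^{1/3}$ and choose its owner by a fair coin, all independently. Call one of the above paths \emph{good} if it survives and $a$ owns $\{u,a\}$. The number of good paths for $(u,v)$ is binomial with mean $\mu\geq qp^3/4=25\ln n$. By the Chernoff bound it is below $2$ with probability at most $e^{-\mu/8}\leq n^{-3}$. A given degree exceeds $2pq$ with probability at most $e^{-pq/3}$.

We also need good paths for pairs $u,v$ which are adjacent in $H$, since their edge may not survive. For these pairs we first omit the neighbor $a=v$ and the at most one common neighbor $a$ of $u$ and $v$. For every other $a$ we have $b\neq u$, so the same count again leaves at least $q/2$ paths. By a union bound, some outcome $G$ has maximum degree at most $2pq$ and at least two good paths for every ordered pair of distinct nodes.

We claim that $G$ is a NE. Its diameter is at most $3$, so it suffices to show $\tc(S)\geq\tc(S_u)$ for every agent $u$ and every strategy $S$. For $v\in S\setminus S_u$ the two good paths give $|\Gamma(v)\cap\Gamma(I_u)|\geq2$. Hence $\tc(S)\geq\tc(S\cap S_u)$ by~\eqref{eq:inc}. Now let $v\in S_u$ and let $v'$ be another neighbor of $u$. As $G$ has no $4$-cycle, $\Gamma(v)\cap\Gamma(v')$ equals $\{v,v'\}$ if $v$ and $v'$ are adjacent and is empty otherwise. The first case occurs for at most one $v'$. So by~\eqref{eq:inc}, adding back the nodes of $S_u\setminus S$ does not increase the truncated cost, and $\tc(S\cap S_u)\geq\tc(S_u)$.

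Finally, each agent has at most $(2pq)^2\in\Oh(n^{2/3}\log^{2/3}n)$ other nodes within distance $2$. Therefore $cost(G)\geq3n^2-\Oh(n^{5/3}\log^{2/3}n)$.
\end{proof}

\begin{corollary}
The Price of Anarchy of the degNCG, and of the deg$k$NCG for every $k\geq4$, is exactly $3/2$.
\end{corollary}

\subsection{Price of Anarchy of the deg3NCG}
For $k=3$ the truncated cost of every agent is still at most $3(n-1)$. It remains to show that few pairs have distance greater than $3$. For this we adapt the usual counting argument for $C_4$-free graphs.

\begin{lemma}\label{lem:expand}
Let $M$ and $Y$ be node sets in a $3$NE such that every node of $M$ has at least $t\geq6$ neighbors in $Y$. Then $|M|t^2\leq6|Y|^2$.
\end{lemma}
\begin{proof}
Assume $M\neq\emptyset$. Some $x\in Y$ has a set $A$ of at least $|M|t/|Y|$ neighbors in $M$. Consider all adjacent pairs $(v,y)\in A\times(Y\setminus\{x\})$, and omit those for which $x$ owns $\{x,v\}$ and $y$ is redundant for this edge. By Corollary~\ref{cor:red}, at least $|A|(t-3)\geq|A|t/2$ pairs remain.

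Let $(v,y)$ be a remaining pair. If $x$ owns $\{x,v\}$, then $v$ is the only common neighbor of $x$ and $y$. If $v$ owns this edge, then every other common neighbor of $x$ and $y$ is redundant for it, so there are at most three common neighbors. Hence each $y$ occurs in at most three remaining pairs, and $|A|t/2\leq3|Y|$.
\end{proof}

\begin{theorem}\label{thm:three}
We have $\rho_3(n)\leq\frac32+\Oh(n^{-1/9})$. Consequently $\rho_3(n)\to3/2$.
\end{theorem}
\begin{proof}
Let $G$ be a $3$NE. Call a pair of nodes \emph{far} if its distance is at least $4$. By Theorem~\ref{thm:diam} that distance is $4$ or $5$. By Lemma~\ref{lem:complete}(b), $cost(G)$ is at most $3n(n-1)$ plus four times the number of far pairs. We show that this number is in $\Oh(n^{17/9})$. The limit then follows from Theorem~\ref{thm:lower}.

For a far pair let $X(u,w)=N_3(u)\cap N_2(w)$, which is nonempty. Every $v\in X(u,w)$ has $d(u,v)\in\{2,3\}$ and $P(u,v)\subseteq X(w,u)$. With Lemma~\ref{lem:single} we get
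\begin{equation}\label{eq:X}
w\in Q(u,v)\quad\text{and}\quad|Q(u,v)|<|B_1(v)\cap X(w,u)|\qquad\text{for all }v\in X(u,w).
\end{equation}
Order each far pair as $(u,w)$ such that $r:=|X(u,w)|\geq|X(w,u)|$. We fix $u$, put $R=\lceil n^{2/9}\rceil$, and count the possible nodes $w$.

\emph{Pairs with $r>R$.} By~\eqref{eq:X} and Lemma~\ref{lem:expand} with $t=6\sqrt r$, at most $r/6$ nodes $v\in X(u,w)$ have $|Q(u,v)|\geq6\sqrt r$. Therefore
$$\sum_{v\in X(u,w)}\frac1{|Q(u,v)|}\geq\frac{5r/6}{6\sqrt r}>\frac{\sqrt R}8.$$
Sum the left side over all $w$. A node $v$ appears only for $w\in Q(u,v)$, so it contributes at most $1$ in total. Hence there are at most $8n/\sqrt R$ such nodes $w$.

\emph{Pairs with $r\leq R$.} Put $Y=X(w,u)=N_2(u)\cap N_3(w)$. Then $|Y|\leq R$, and~\eqref{eq:X} with $u$ and $w$ exchanged gives $|Q(w,v)|\leq R-1$ for all $v\in Y$. Let $u,a,b$ be the first three nodes of a shortest path to $w$. Then $b\in Y$ and $w\in Q(u,b)$.

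A node of $N_2(u)\cap N_2(b)$ lies in $Y$ if its distance to $w$ is at most $3$, and in $Q(w,b)$ otherwise. So this set has at most $2R$ nodes. It contains $B_1(a)$ and $P(u,b)$, which gives $\deg(a)\leq2R$ and $|Q(u,b)|\leq2R$.

Next let $x$ be a neighbor of $u$. If $d(w,x)\leq3$, then $x\in Y$. If $d(w,x)=4$, then the next node $v$ on a shortest path from $x$ to $w$ lies in $Y$, and $x\in Q(w,v)$. If $d(w,x)\geq5$, then $x\in Q(w,b)$ because $d(b,x)\leq3$. Hence $\deg(u)\leq R+R(R-1)=R^2$. Choosing $a$, $b$ and $w$ in turn, we find at most $4R^4$ such nodes $w$.

In total there are at most $n(8n/\sqrt R+4R^4)\in\Oh(n^{17/9})$ far pairs.
\end{proof}

\subsection{Price of Anarchy of the deg2NCG}
For large $n$ we can improve Corollary~\ref{cor:four}. We use the triangle removal lemma of Ruzsa and Szemer\'edi~\cite{RS78}: for every $\varepsilon>0$ there is a $\delta>0$ such that every graph with $N$ nodes and at most $\delta N^3$ triangles can be made triangle-free by deleting at most $\varepsilon N^2$ edges.

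\begin{theorem}\label{thm:two}
In a $2$NE only $o(n^2)$ pairs of nodes have distance at least $5$. Consequently $\rho_2(n)\leq\frac52+o(1)$.
\end{theorem}
\begin{proof}
The second claim follows from the first by Lemma~\ref{lem:complete}(a) and Theorem~\ref{thm:diam}. For the first, note that the total edge cost is at least $\sum_v|I_v|(|I_v|-1)\geq|E|^2/n-|E|$. So Corollary~\ref{cor:four} implies $|E|\in\Oh(n^{3/2})$.

Fix $\ell\in\{5,6,7\}$. Build a tripartite graph $T$ on three copies of $V$. For $u$, $b$, $w$ in the first, second and third copy, join $u,b$ if $d(u,b)=2$, join $b,w$ if $d(b,w)=\ell-2$, and join $u,w$ if $d(u,w)=\ell$. Write $Q_j(u,b)=Q(u,b)\cap B_j(u)$ and $L(u,w)=B_2(u)\cap B_{\ell-2}(w)$. An edge $ub$ lies in at most $|Q_\ell(u,b)|<\deg(b)$ triangles. Hence $T$ has $\Oh(n^{5/2})$ triangles, and some set of $o(n^2)$ edges meets all of them.

Consider a triangle $u,b,w$, and let $e\in B_2(w)$ lie on a shortest path from $b$ to $w$. Every $x\in P(u,b)$ has distance $\ell-2$ or $\ell-1$ from $w$. In the first case $x\in L(u,w)$. In the second case $x\in Q_{\ell-1}(w,e)$, since $d(e,x)\leq\ell-3$. So Lemma~\ref{lem:single} gives
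$$|Q_{\ell-1}(u,b)|+|Q_\ell(u,b)|<|L(u,w)|+|Q_{\ell-1}(w,e)|.$$
Adding the same inequality for the reversed path yields
\begin{equation}\label{eq:L}
|Q_\ell(u,b)|+|Q_\ell(w,e)|<|L(u,w)|+|L(w,u)|.
\end{equation}
Every triangle $u',b,w$ has $d(e,u')\leq\ell-2$ and thus $u'\in Q_\ell(w,e)$. So the edge $bw$ lies in at most $|Q_\ell(w,e)|$ triangles. The edge $uw$ lies in exactly $|L(u,w)|$ triangles.

Order each pair at distance $\ell$ as $(u,w)$ with $|L(u,w)|\geq|L(w,u)|$, and give each triangle on $uw$ the weight $1/|L(u,w)|$. All other triangles get weight $0$. By~\eqref{eq:L}, each edge of a triangle of weight $\omega>0$ lies in at most $2/\omega$ triangles. Hence the triangles on any one edge have total weight at most $2$, and the overall weight is in $o(n^2)$. This weight equals the number of pairs at distance $\ell$.
\end{proof}

We finish by showing that the value $3/2$ does not extend to $k=2$. In our construction most agents pay for three edges to nodes with overlapping neighborhoods, and the cheap alternatives are at distance $3$.

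\begin{theorem}\label{thm:sep}
We have $\limsup_{n\to\infty}\rho_2(n)\geq\frac32+\frac1{4800}$.
\end{theorem}
\begin{proof}
Let $m=2352$, let $s$ be large, and put $\lambda=2s+2m+10$. The index $i$ is taken modulo $3$. There are four kinds of nodes.
\begin{itemize}
\item \emph{Hubs.} Group $i$ is a path $h_i,y_i,z_i,h_i'$ with \emph{inner} hubs $y_i,z_i$ and \emph{outer} hubs $h_i,h'_i$. The inner hubs own the edges to the outer hubs. The three middle edges are owned by $y_0$, $z_1$ and $y_2$. The \emph{ports} of group $i$ are $\{y_i\}$, $\{z_i\}$ and the outer port $\{h_i,h_i'\}$.
\item \emph{Connectors.} There are $24$ pairs of ports which lie in different groups and are not both outer. For each pair we add $\lambda$ nodes adjacent exactly to the hubs in these two ports. The hubs own these edges.
\item \emph{Gates.} There is one gate $g$ of class $0$, and for $i=1,2$ there are $m$ gates $g_{i,1},\dots,g_{i,m}$ of class $i$. The hubs $z_i$ and $y_{i+1}$ own edges to all gates of class $i$.
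\item \emph{Clients.} There are sets $X_1,\dots,X_m$ of $s$ clients each. Every client in $X_j$ owns edges to $g$, $g_{1,j}$ and $g_{2,j}$.
\end{itemize}

\emph{The diameter is at most $3$.} Every hub and every client is within distance $2$ of all inner hubs. Every non-client is adjacent to an inner hub, and all clients are adjacent to $g$. This settles all pairs containing a hub or a client. Each gate and each connector is attached to ports of two groups, so any two of them use a common group. Two ports of one group are equal or joined by an edge, which settles the remaining pairs.

Thus every agent currently has excess $0$. A move which only adds nodes $v\in B_2(u)$ is not improving by~\eqref{eq:inc}, because $v$ and one of its neighbors are already covered. In particular gates and connectors, who own no edges, cannot improve.

\emph{Clients.} By~\eqref{eq:inc}, a client pays $3(n-1)+2s-8$. She may buy edges to other clients, to her three gates and to the six inner hubs. It remains to consider a strategy $S$ which omits her gate of some class $i$. Build $S$ node by node. The increment~\eqref{eq:inc} is always at least $-2$. It can be negative only for the nine non-clients and for the first client chosen from each $X_j$.

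If $S$ contains inner hubs of two groups, then the later one has increment at least $\lambda-2$, due to their common connectors. Otherwise all inner hubs of $S$ lie in one group. Choose $b\in\{z_i,y_{i+1}\}$ outside that group. Then neither $b$ nor the outer hubs of the third group are covered, so the $\lambda$ connectors between them are at distance at least $4$. In both cases $S$ costs at least $3(n-1)+\lambda-2(m+9)=3(n-1)+2s-8$, which is no improvement.

\emph{A bound for hubs.} Let $M$ be a set of nodes which the hub under consideration currently covers. Treating $M$ as always covered in~\eqref{eq:tc} gives a lower bound on the cost of every strategy, and this bound is exact for the current one. When a strategy is built node by node, adding $v$ lowers the bound by the \emph{gain} of $v$, which is $2$ minus the number of already covered nodes in $\Gamma(v)$. The total gain does not depend on the order. It suffices to show that the current strategy maximizes it.

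\emph{Outer hubs.} Consider $h_i$; the argument for $h_i'$ is the same. The set $\Gamma(y_i)$ is always covered. Let $M$ consist of $h_i'$ and the four inner hubs of the other groups. Each connector adjacent to $h_i$ has two neighbors in $M$, and the current strategy has total gain $0$. Every other available node lies in $M\cup\Gamma(y_i)$ and has a neighbor in that set. So no node has positive gain.

\emph{Inner hubs.} Consider an inner hub $a$, write its group as the path $h,a,a',h'$, and let $M$ consist of the eight hubs of the other groups. If $a'$ owns $\{a,a'\}$, we treat $a'$ as a mandatory member of the strategy, which shifts all costs by a constant. This is the case whenever $a$ is adjacent to $g$. Let $\gamma\in\{1,m\}$ be the number of gates adjacent to $a$.

In the current strategy $a'$ and $h$ gain $2$ each. The $4\lambda$ adjacent connectors of degree $2$ and the $\gamma$ gates gain $1$ each, and the connectors of degree $3$ gain $0$. The total is $4\lambda+4+\gamma$. Now build any strategy $S\subseteq N_2(a)$, beginning with those of $a',h,h'$ which belong to $S$, in this order. The available nodes fall into three sets.
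\begin{enumerate}
\item \emph{The nodes of $M$ and the connectors adjacent to $a$.} Each node of $M$ has a neighbor in $M$ and gains at most $0$. The connectors gain at most $4\lambda$ in total.
\item \emph{The nodes $a',h,h'$ and the gates and connectors adjacent to $a'$ or $h$.} Such a gate or connector has a neighbor in $M$. So it gains at most $1$, and it gains at most $0$ if its neighbor $a'$ or $h$ is already covered. The node $h'$ covers $a'$, and it gains at most $0$ if $a'\in S$ or $h\in S$. Hence this set gains at most $4$ if $a'\in S$, and at most $3$ otherwise.
\item \emph{The gates adjacent to $a$ and the clients.} These form $\gamma$ blocks, each consisting of one gate and its clients. Each gate has a neighbor in $M$. Suppose that $a'\in S$. Then each client has a covered neighbor outside its block, namely a gate adjacent to $a'$. The first chosen node of a block gains at most $1$ and covers the gate of the block, so later nodes of the block gain at most $0$. The total is at most $\gamma$.

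Suppose that $a'\notin S$. Then $a$ is not adjacent to $g$, so the blocks have the form $\{g_{i,j}\}\cup X_j$. For two nodes $v,v'$ of a block we have $|\Gamma(v)\cap\Gamma(v')|\geq2$, so only the first chosen node of each block can gain. The first client overall covers $g$, and hence no other node of this set can gain $2$. The total is at most $\gamma+1$.
\end{enumerate}
In either case $S$ gains at most $4\lambda+4+\gamma$. Thus the network is a $2$NE.

\emph{Social cost.} As $s\to\infty$, there are $48s+\Oh(1)$ connectors and $n=(m+48)s+\Oh(1)=2400s+\Oh(1)$. A connector has distance $3$ to all clients and at least $2$ to all other connectors, so it pays at least $3n-48s-\Oh(1)$. Adding the cost of the clients gives
$$cost(G)\geq3n^2+(2m-48^2)s^2-\Oh(n)=\Big(3+\frac1{2400}\Big)n^2-\Oh(n).$$
Dividing by $2(n-1)^2$ completes the proof.
\end{proof}

\section{Conclusion}
The Price of Anarchy of the degNCG is exactly $3/2$. The same value holds for every locality radius $k\geq4$, and it holds in the limit for $k=3$. For $k=2$ the Price of Anarchy is strictly larger but still constant.

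We have not determined the asymptotic worst case for $k=2$, and we did not optimize the constant in Theorem~\ref{thm:sep}. It also remains open whether $\rho_3(n)\leq3/2$ for every $n$, and whether the option of removing edges forces the diameter of a $2$NE below $7$.

\begin{thebibliography}{10}
\bibitem{Al14} S.~Albers, S.~Eilts, E.~Even-Dar, Y.~Mansour, and L.~Roditty. On Nash equilibria for a network creation game. \emph{ACM Trans. Econ. Comput.}, 2(1), 2014.
\bibitem{ABGL26} M.~Alimi, D.~Bil\`o, H.~Gawendowicz, and P.~Lenzner. The price of anarchy of the sum network creation game is not constant. arXiv:2612.27395, 2026.
\bibitem{BFLMM20} D.~Bil\`o, T.~Friedrich, P.~Lenzner, A.~Melnichenko, and L.~Molitor. Fair tree connection games with topology-dependent edge cost. arXiv:2009.10988, 2020.
\bibitem{Br66} W.~G. Brown. On graphs that do not contain a Thomsen graph. \emph{Canad. Math. Bull.}, 9, 1966.
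\bibitem{CLMM17} A.~Chauhan, P.~Lenzner, A.~Melnichenko, and L.~Molitor. Selfish network creation with non-uniform edge cost. In \emph{SAGT}, 2017. arXiv:1706.10200.
\bibitem{CL15} A.~Cord-Landwehr and P.~Lenzner. Network creation games: Think global -- act local. In \emph{MFCS}, 2015. arXiv:1506.02616.
\bibitem{HLSS25} M.~de la Haye, P.~Lenzner, D.~Schmand, and N.~Schr\"oder. Network creation games with 2-neighborhood maximization. arXiv:2502.06561, 2025.
\bibitem{ERS66} P.~Erd\H{o}s, A.~R\'enyi, and V.~T. S\'os. On a problem of graph theory. \emph{Studia Sci. Math. Hungar.}, 1, 1966.
\bibitem{Fab03} A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker. On a network creation game. In \emph{PODC}, 2003.
\bibitem{RS78} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, Colloq. Math. Soc. J\'anos Bolyai 18, 1978.
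\end{thebibliography}

\end{document}
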